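# A Short Proof of the Error Bound for Frequent Sets under Load Shedding, with Corrected Pruning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The LSSW algorithm of Dang, Ng, Ong and Lee estimates itemset supports in a sliding window and samples the stream when the processor is overloaded. Its main theorem says that a support is underestimated by at most $\gamma$ without sampling, and by at most $\gamma+\epsilon$ with probability $1-\delta$ under sampling. For the pruning rules as printed this is false: the error can be arbitrarily close to 1. We make two small corrections to these rules and give a short proof of both bounds, with the original parameters, for every itemset within the algorithm's size limit. The proof picks the last moment at which the itemset was within its error budget and shows that the itemset is never pruned afterwards. As in the original analysis, the probabilistic bound takes the sampling rates as given and needs a sample size suited to the itemset's true support.

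## 1 Introduction

A stream miner has to discard information in two ways. It forgets rare itemsets to save memory, and it skips transactions when they arrive too fast. The second practice is called *load shedding*. Dang et al. (2007) combine the two in LSSW, an algorithm for time-based sliding windows. Their main result bounds the true support $s_T$ of an itemset by its estimate $s_E$:

$$s_T\le s_E+\gamma\quad\text{without shedding},\qquad s_T\le s_E+\gamma+\epsilon\quad\text{with probability at least }1-\delta\text{ under shedding}.$$

These statements cannot be proved for the algorithm as printed, because they are false for it.[^1] One pruning threshold is off by one, and the other rule can erase counts that a later window needs. We correct these two rules and prove the same inequalities with the same thresholds and sample size.

The original argument follows an itemset through all its insertions and deletions. It sums over these cycles in one lemma, extends the sum to arbitrary starting points by contradiction in another, and ends with a case analysis. Our proof replaces this history by the choice of one index. Before that index, we can afford to lose every occurrence of the itemset. After it, neither the itemset nor any of its subsets is pruned. This also handles two features that the original argument passes over: the removal of supersets and the rescaling of sampled counts. We prove as well the bound on insertion delay that it takes for granted.

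Section 2 fixes the notation. Section 3 describes the algorithm and proves the bounds. Section 4 shows that each printed rule fails. Section 5 discusses earlier work, and Section 6 concludes.

[^1]: "Printed", and all numbering of results from that paper, refer to the manuscript submitted for review. We have not compared it with the proceedings text.

## 2 Problem Definition

A stream is a fixed sequence of transactions, each a set of items. The transactions kept for processing are grouped into *condows* (conceptual windows) of $\Delta$ transactions each. Condow $i$ is sampled at rate $P_i\in(0,1]$ and has weight $W_i=1/P_i\ge1$. Without shedding, every $W_i$ equals 1.

As in Dang et al. (2007), each time slot consists of whole condows, and their number may vary between slots. The window consists of the last $k$ slots. Let $o(j)$ be the oldest condow in the window while condow $j$ is processed. The function $o$ is nondecreasing.

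Estimates are updated when a condow ends. We consider the end of a condow $w_c$ and put $w_o=o(w_c)$. Let $n_w$ be the number of transactions, kept or not, that arrive during condows $w_o,\dots,w_c$.

Itemsets are nonempty and have at most $m$ items. For a fixed itemset $X$, let $f_T$ be the number of these $n_w$ transactions that contain $X$. Let $f_E$ be the total count that the algorithm holds for $X$ in the window, with $f_E=0$ if $X$ is not stored. The true and estimated supports are
$$s_T=f_T/n_w,\qquad s_E=f_E/n_w .$$

## 3 Approximating Frequent Sets with Corrected Pruning

### 3.1 Sampling

The workload estimator of LSSW only selects the rates. Like the original analysis, we regard the rates and the indices $w_o,w_c$ as fixed. The original paper describes sampling in two ways.

- **Independent draws**, the model of its analysis. Condow $i$ represents a fixed block of $W_i\Delta$ arrivals. If $P_i=1$, the whole block is kept. Otherwise the condow consists of $\Delta$ independent uniform draws from the block.
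- **Coin tossing**, the method of its pseudocode. Each arrival in condow $i$ is kept with probability $P_i$, using a fresh coin. The condow ends at its $\Delta$th kept transaction.

Section 3.3 treats the first model and Section 3.4 the second. Given $\epsilon,\delta\in(0,1)$ and $p\in(0,1]$, the condow size satisfies
$$\Delta\ge \frac{2p\ln(2/\delta)}{\epsilon^2}.\tag{1}$$
In the original derivation of (1), $p$ is the true support of $X$. We allow any upper bound on that support.

We use the following form of the Chernoff bound (Chernoff 1952; McDiarmid 1998, Theorem 2.3). If $V$ is a sum of independent $[0,1]$-valued variables, $\mathbb EV\le\mu$, and $\mu,t>0$, then
$$\Pr\{V\le \mathbb EV-t\}\le e^{-t^2/(2\mu)}.\tag{2}$$

### 3.2 The Algorithm

Fix thresholds $0\le a[1]<\dots<a[m]\le\gamma\Delta$, and write $a_Y=a[|Y|]$. A stored itemset $Y$ has three fields:

- $Y.Wid$, the condow in which its present entry was inserted;
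- $Ccnt(Y)$, its count in the current condow;
- $Y.Freq[i]$, its weighted count in each completed, unexpired condow $i$, taken as zero for $i<Y.Wid$.

Write $F_Y(u,j)=\sum_{i=u}^jY.Freq[i]$. Thus $f_E=F_X(w_o,w_c)$ if $X$ is stored.

**Counting and insertion.** A kept transaction first increments $Ccnt$ for each of its stored subsets. Its unstored subsets $Y$ are then examined in order of increasing size. Each is inserted with $Ccnt(Y)=1$ unless it is *blocked*. A singleton is never blocked. A larger $Y$ is blocked if some $Z\subset Y$ with $|Z|=|Y|-1$ satisfies one of the following:

- **(B1)** $Z$ is not stored.
- **(B2)** $Z$ was inserted in an earlier condow, and $Ccnt(Z)\le a_Y$.
- **(B3)** $Z$ was inserted in this condow, and $Ccnt(Z)\le a_Y-a_Z$.

**Pruning.** At the end of condow $j$, set $Y.Freq[j]=W_j\,Ccnt(Y)$ and reset $Ccnt(Y)$ to zero. A stored $Y$ with $|Y|\ge2$ and $\ell=Y.Wid$ is then removed, together with its supersets, if either test succeeds:

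- **(R1)** $\ell<o(j)$, and $F_Y(u,j)\le(j-u+1)a_Y$ for every $u$ that is the first condow of a slot in the window.
- **(R2)** $\ell\ge o(j)$, and $F_Y(\ell,j)\le(j-\ell)a_Y$.

**The two corrections.** The printed first rule tests only $u=o(j)$. Rule (R1) makes at most $k$ comparisons and needs no new fields, although it may retain an entry for longer. The printed second rule has $j-\ell+1$ in place of $j-\ell$. The value $j-\ell$ is the one that the original proof of Lemma 2 actually uses.

### 3.3 Error Analysis

Let $c_i(Y)$ be the number of kept transactions in condow $i$ that contain $Y$. Such an occurrence is *missed* if $Y$ is still unstored after the transaction has been processed. Nothing is removed inside a condow, so no occurrence is missed there once $Y$ is stored.

**Lemma 1.** *In each condow, at most $a_Y$ occurrences of $Y$ are missed.*

*Proof.* We use induction on $|Y|$. Singletons are never missed. Suppose the $r$th occurrence of $Y$ in the condow is blocked by $Z$. By then $Z$ has occurred at least $r$ times in the condow, and each occurrence was either missed or included in $Ccnt(Z)$. So (B1) gives $r\le a_Z\le a_Y$, (B2) gives $r\le Ccnt(Z)\le a_Y$, and (B3) gives $r\le a_Z+(a_Y-a_Z)$. □

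**Lemma 2.** *For every outcome of the sampling,*
$$f_E\ \ge\ \sum_{i=w_o}^{w_c}W_i\,\bigl(c_i(X)-a_X\bigr).$$

*Proof.* Put $G(j)=\sum_{i=w_o}^{j}W_i(c_i(X)-a_X)$, so that $G(w_o-1)=0$. If $G(w_c)\le0$, there is nothing to prove. Otherwise, **let $v-1$ be the last index in $[w_o-1,w_c]$ at which $G\le0$.**

For $v\le j\le w_c$, both $G(j)-G(w_o-1)$ and $G(j)-G(v-1)$ are positive. Every nonempty $Y\subseteq X$ has $c_i(Y)\ge c_i(X)$ and $a_Y\le a_X$. Hence, for $u\in\{w_o,v\}$,
$$\sum_{i=u}^{j}W_i\,c_i(Y)\ >\ a_Y\sum_{i=u}^jW_i\ \ge\ a_Y\,(W_u+j-u).\tag{3}$$
Taking $u=j=v$ gives $c_v(Y)>a_Y$. By Lemma 1, all these $Y$ are stored when the pruning of condow $v$ begins.

We claim that none of them is removed at any $j\in[v,w_c]$. At the first such $j$, some $Y\subseteq X$ would itself satisfy (R1) or (R2), with $\ell=Y.Wid\le v$. Its counts after condow $\ell$ are exact. There are three possibilities.

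- If $\ell<o(j)$, then $o(j)\le w_o\le j$, so $w_o$ starts a slot in the window. By (3), the test (R1) fails at $u=w_o$.
- If $\ell=v$, Lemma 1 bounds the weighted misses by $W_va_Y$. Then (3) gives $F_Y(v,j)>(j-v)a_Y$, so (R2) fails.
- If $o(j)\le\ell<v$, then $Y$ survived (R2) at condow $v-1$, so $F_Y(\ell,v-1)>(v-1-\ell)a_Y$. By (3), $F_Y(v,j)>(j-v+1)a_Y$. Adding shows that (R2) fails.

This proves the claim. From condow $v$ onward, $X$ therefore loses only its misses in condow $v$, and
$$f_E\ \ge\ \sum_{i=v}^{w_c}W_ic_i(X)-W_va_X\ \ge\ G(w_c)-G(v-1)\ \ge\ G(w_c).\qquad\square$$

**Theorem 1.** *With rules (R1) and (R2) and no shedding, every itemset of size at most $m$ satisfies $s_T\le s_E+\gamma$.*

*Proof.* All weights are 1 and $a_X\le\gamma\Delta$, so Lemma 2 gives $f_E\ge f_T-\gamma n_w$. □

**Theorem 2.** *Use rules (R1) and (R2), independent draws at fixed rates, and a condow size satisfying (1). If $|X|\le m$ and $s_T\le p$, then*
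$$s_T\le s_E+\gamma+\epsilon$$
*with probability at least $1-\delta/2$, and hence at least $1-\delta$.*

*Proof.* Let $H=\sum_iW_ic_i(X)$ and $W=\max_iW_i$, both taken over the window. Here $n_w=\Delta\sum_iW_i\ge\Delta W$, and Lemma 2 gives $f_E\ge H-\gamma n_w$. The variable $H/W$ is a sum of independent $[0,1]$-valued variables with total mean $f_T/W\le pn_w/W$. By (2) and (1),
$$\Pr\{H\le f_T-\epsilon n_w\}\le e^{-\epsilon^2n_w/(2pW)}\le e^{-\epsilon^2\Delta/(2p)}\le\delta/2 .$$
Outside this event, $f_E\ge f_T-(\gamma+\epsilon)n_w$. □

This completes the proof of both bounds in the model of the original analysis.

### 3.4 Extension to Coin Tossing

Under coin tossing the condow boundaries are random, and so are $n_w$ and $s_T$. The original analysis does not address this. Lemma 2 still applies, and only the concentration step changes.

**Theorem 3.** *Use rules (R1) and (R2), coin tossing at fixed rates, and a condow size satisfying (1). For $|X|\le m$ and fixed $w_o,w_c$,*
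$$\Pr\{s_T\le p\ \text{ and }\ s_T>s_E+\gamma+\epsilon\}\le\delta/2 .$$

*Proof.* For an arrival $t$ in the window, let $x_t$ indicate that it contains $X$, let $B_t$ indicate that it is kept, and let $W_t$ be the weight of its condow. Let $W$ be the largest weight in the window, and put
$$\theta=\epsilon/p,\qquad b=\gamma+\epsilon/2,\qquad y_t=\theta(x_t-b).$$
Convexity gives $e^{\lambda z}-1\le\lambda(e^z-1)$ for $0\le\lambda\le1$. Conditionally on the earlier tosses, therefore,
$$\mathbb E\,e^{-B_tW_ty_t/W}=1+\frac{e^{-y_tW_t/W}-1}{W_t}\le\exp\frac{e^{-y_t}-1}{W}.$$
So the partial products of $\exp\bigl((1-e^{-y_t}-B_tW_ty_t)/W\bigr)$ form a nonnegative supermartingale starting at 1. The window ends at an almost surely finite stopping time. By Fatou's lemma and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t(1-e^{-y_t})\ \le\ \sum_tB_tW_ty_t+W\ln(2/\delta)\ \le\ \theta\sum_tB_tW_t(x_t-\gamma)\ \le\ \theta f_E.\tag{4}$$
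The second inequality uses (1) and $\sum_tB_tW_t\ge\Delta W$. The third uses Lemma 2 and $a_X\le\gamma\Delta$.

Suppose that (4) holds and $s_T\le p$. We may assume $s_T\ge b$, since otherwise the desired bound is trivial. Then $b\le1$ and $\theta b\le\epsilon<1$. Apply $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to the terms with $x_t=1$. Apply $e^z\le1+z+z^2$, valid for $0\le z\le1$, to the others. Dividing (4) by $\theta n_w$ gives
$$s_E\ge s_T-b-\frac\theta2\Bigl[s_T(1-b)^2+2(1-s_T)b^2\Bigr].$$
The bracket equals $s_T-2b(s_T-b)-s_Tb^2$, which is at most $p$. Hence $s_E\ge s_T-b-\epsilon/2=s_T-\gamma-\epsilon$. □

The same proof allows the rates to depend on earlier tosses, provided that one constant $W$ always satisfies $\max_iW_i\le W\le\sum_iW_i$ over the window.

## 4 Counterexamples to the Printed Rules

Both examples take $m=2$, $X=\{x,y\}$, $\gamma<1/4$, and an integer threshold $a=a[2]=\gamma\Delta>0$. There is no shedding unless stated. Each example applies whether or not the other rule has been corrected.

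### 4.1 The First Rule

Call a condow *full* if all its transactions equal $X$, and *empty* if none contains $x$ or $y$. Take $k=3$ and integers $M\ge2$ and $L\ge M/\gamma$. The stream begins as follows.

| Slot | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Condows | $L$ full | $L$ empty | $M$ full | 2 empty | 1 empty, then 1 full |

The set $X$ is inserted in condow 1. For every $j$ in the first three slots, at least half of the first $j$ condows are full. The stored count is then at least $j\Delta/2-a>ja$, so $X$ survives.

At the end of the first condow of slot 4, slot 1 has expired. The stored count is $M\Delta\le(L+M+1)a$, so the printed first rule removes $X$. This erases all of slot 3. The set is inserted again in the last condow of slot 5. When that condow ends, the window consists of slots 3–5, and
$$s_T=\frac{M+1}{M+4},\qquad s_E\le\frac1{M+4}.$$
The error tends to 1 as $M$ grows.

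Sampling does not change a full or empty block. Taking $L\ge WM/\gamma$ therefore gives the same failure under independent draws at any constant rate $1/W$.

The original proof sets aside entries older than the window because their counts are exact. Those counts, however, are lost when the entry is pruned. If the printed first rule is retained and the second is corrected, our proof of Lemma 2 still applies whenever the first rule has removed no subset of $X$, including $X$ itself, during the window.

### 4.2 The Second Rule

Let $x$ and $y$ occur in the first slot, but never together. Give each later slot two condows. The set $X$ occurs $2a$ times in the first and $a$ times in the second, and $x$ and $y$ occur nowhere else in the slot.

In the first condow, $a$ occurrences are missed and $a$ are counted. The printed pseudocode removes $X$ at once, and all $a$ occurrences in the second condow are then missed. The accompanying prose exempts new entries from pruning. On that reading, $X$ reaches a count of $2a$ and is removed one condow later.

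Either way, once the first slot has expired, every slot ends with $s_T=3\gamma/2$ and $s_E=0$.

## 5 Related Work

The algorithm, the thresholds $a[\cdot]$, the sample size and the form of the two bounds are due to Dang et al. (2007). Theirs is the only earlier proof of these bounds that we know. Dang, Ng & Ong (2006, 2008) study load shedding and online error guarantees in related papers, of which we have consulted only the abstracts.

Pruning against an allowance that grows by a fixed amount per block comes from Lossy Counting (Manku & Motwani 2002). Delaying an itemset's insertion and bounding its missed occurrences through its subsets goes back at least to Hidber (1999). Lemma 1 verifies the version of this idea built into LSSW. Testing several partial sums before discarding counts, as (R1) does, has a precedent in the tail pruning of Giannella et al. (2003).

The choice of $v$ in Lemma 2 is a familiar device from queueing theory, where one looks back to the start of the current busy period (Lindley 1952; Loynes 1962). Our contribution is to apply it to an itemset and all its subsets at once, which removes the need to follow earlier deletions.

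The probabilistic tools are standard. Weighting by inverse sampling rates is due to Horvitz & Thompson (1952), and Toivonen (1996) used Chernoff bounds for sampled supports. Section 3.4 uses the exponential supermartingale method, as in Freedman (1975). Ben-Eliezer & Yogev (2020) apply martingales to sampling from streams.

## 6 Conclusions

The error guarantee of LSSW fails for its printed pruning rules and holds, with unchanged parameters, after two small corrections. One deterministic inequality, proved by choosing a last crossing, accounts for all losses from insertion and pruning. It gives the $\gamma$ bound directly. For fixed rates and supports at most $p$, one Chernoff estimate then gives the $\gamma+\epsilon$ bound in the original sampling model, and a supermartingale gives it for coin tossing.
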